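\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\mt}{\mu_{\mathrm{tot}}}
\newcommand{\bn}{\mathbf{n}}

\begin{document}

\title{An elementary proof of energy decay for the wave equation with general
memory boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Cornilleau and Nicaise. Under their
geometric assumptions of multiplier type, the wave equation with a boundary
feedback of memory-delay type is exponentially stable whenever an exponential
moment of the total variation of the memory measure is smaller than the
instantaneous damping. The memory is handled by one weighted convolution
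inequality. The Rellich inequality needed where the Dirichlet and feedback parts
meet is obtained by transporting the solution along the flow of the multiplier.
Neither elliptic regularity nor an analysis of singularities is used.
\end{abstract}

\section*{Introduction}

Our setting is that of Cornilleau and Nicaise \cite{CN}. The domain
$\Omega\subset\R^n$, $n\ge2$, is bounded, connected and of class
$\mathcal C^2$, with outward unit normal $\nu$. The multiplier is a vector field
$m\in\mathcal C^1(\bar\Omega;\R^n)$. Writing $\lambda_m(x)$ for the least
eigenvalue of the symmetric part of $\nabla m(x)$, we require
\begin{equation}\label{m}
b:=\sup_{\bar\Omega}(\dv m-2\lambda_m)<\inf_{\bar\Omega}\dv m .
\end{equation}
The boundary is split into a part $\partial\Omega_D$ of positive measure and its
complement $\partial\Omega_N$, with
\begin{equation}\label{sign}
m\cdot\nu\ge0\ \text{ on }\partial\Omega_N,\qquad
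m\cdot\nu\le0\ \text{ on }\partial\Omega_D .
\end{equation}
Let $D$ and $N$ be the closures of these parts, and let $\Gamma=D\cap N$. We
suppose that
\begin{equation}\label{interface}
\Gamma=\varnothing\qquad\text{or}\qquad m\cdot\bn\le0\ \text{ on }\Gamma .
\end{equation}
In the second case it is understood that $D$ and $N$ are $\mathcal C^1$
submanifolds of $\partial\Omega$ with common boundary $\Gamma$, and $\bn$ is the
outward unit conormal of $N$.

Given $\mu_0>0$ and a real Borel measure $\mu$ on $\R^+=[0,\infty)$, put
$\mu*h(t)=\int_{[0,t]}h(t-s)\,d\mu(s)$. The system under study is
\[
(S)\quad\left\{\begin{array}{ll}
u''-\Delta u=0&\text{in }(0,\infty)\times\Omega,\\
u=0&\text{on }(0,\infty)\times\partial\Omega_D,\\
\partial_\nu u+(m\cdot\nu)(\mu_0u'+\mu*u')=0
 &\text{on }(0,\infty)\times\partial\Omega_N,\\
u(0)=u_0,\quad u'(0)=u_1&\text{in }\Omega .
\end{array}\right.
\]
Measures with a density give feedbacks of memory type, for which we refer to
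\cite{ACS,PP}. Compactly supported measures give the point and distributed
delays of Nicaise and Pignotti \cite{NP,NP2}. The main theorem of \cite{CN}
covers both: the energy of $(S)$ decays exponentially if
\eqref{m}--\eqref{interface} hold and, for some $\alpha>0$,
\begin{equation}\label{mu0}
\mt:=\int_{\R^+}e^{\alpha s}\,d|\mu|(s)<\mu_0 .
\end{equation}

The proof in \cite{CN}, the only one we know at this level of generality, has
two substantial parts. The first concerns the memory. An auxiliary measure is
constructed, an energy built on it is shown to be finite and nonincreasing, and
the time integral of each term of this energy is estimated so that Komornik's
integral inequality applies. The second part is a Rellich inequality for mixed
boundary conditions, quoted from \cite{BLM,CLO}. It goes back to Grisvard
\cite{Gr} and rests on splitting the solution near $\Gamma$ into a regular and a
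singular part; in \cite{CLO} the geometry is of class $\mathcal C^3$ there. See
\cite{CL} for general multipliers, and \cite{YGSZ} for a recent use of the same
technique.

We replace both parts. For the memory, we treat $\mu*u'$ as a source term and
integrate one differential inequality against $e^{\omega t}$. The resulting
weighted bound on the boundary velocity controls all memory terms at once, so no
monotone energy is needed. For the Rellich inequality, we test the equation with
the solution transported by the flow of $m$, which \eqref{sign} and
\eqref{interface} allow. This gives only the inequality that stabilization
requires, not the exact interface term of \cite{BLM,CLO}, but it takes place
entirely in $H^1$. We obtain the theorem of \cite{CN}, with the same energy, for
all data of finite energy.

Several ideas are borrowed. The multiplier is the one used in \cite{CN,CL}, and
adding a small multiplier term to the energy is the method of Komornik and
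Zuazua \cite{KZ}. Exponential weighting of a convolution is classical in
input--output stability \cite{DV}. Inner variations are a standard source of
Rellich--Pohozaev identities, and Savar\'e \cite{Sa} compared solutions of mixed
problems with their one-sided translates in order to study regularity. We have
not seen the argument of Section~\ref{first} used for the Rellich inequality
under \eqref{interface}.

Section~\ref{first} proves this inequality. Section~\ref{wp} fixes the notions
of solution and energy. The theorem is stated and proved in Section~\ref{stab},
and Section~\ref{ex} illustrates its hypotheses.

Throughout, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$, and
\[
V=\{v\in H^1(\Omega):v=0\text{ on }\partial\Omega_D\},\quad
B=L^2(\partial\Omega_N,(m\cdot\nu)\,d\sigma),\quad R=\max_{\bar\Omega}|m| .
\]
The scalar product of $B$ is $\langle\cdot,\cdot\rangle$. The Poincar\'e and
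trace inequalities give $\|v\|+\|v\|_B\le C\|\nabla v\|$ on $V$.

\section{First results}\label{first}

Extend $m$ to a compactly supported $\mathcal C^1$ field on $\R^n$, and let
$\phi_s$ be its flow. We use two classical facts.

\begin{itemize}
\item Nagumo's theorem (see \cite{Br}). Let $\tau$ be a Lipschitz vector field
on $\R^n$ and $F$ a closed set. If $\operatorname{dist}(x+r\tau(x),F)=o(r)$ as
$r\to0^+$ for each $x\in F$, then forward trajectories of $\tau$ starting in $F$
stay in $F$.
\item The functions of $\mathcal C^1(\bar\Omega)$ vanishing near $D$ are dense
in $V$. Indeed, a partition of unity and small translations along the boundary,
in charts flattening $\partial\Omega$ and $\Gamma$, reduce the matter to a
function $v$ whose trace vanishes near $D$. For a suitable cut-off $\chi$ equal
to $1$ near $D$ we then have $\chi v\in H^1_0(\Omega)$, and we approximate
$\chi v$ and $(1-\chi)v$ separately.
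\end{itemize}

\begin{lemma}\label{flow}
Assume \eqref{sign} and \eqref{interface}. There is $s_0>0$ such that, for
$0\le s\le s_0$,
\[
\phi_s(N)\cap\bar\Omega\subset N,\qquad \phi_{-s}(D)\cap\bar\Omega\subset D .
\]
\end{lemma}

\begin{proof}
The assumptions are unchanged if $(m,N,\bn)$ is exchanged with $(-m,D,-\bn)$, so
we prove only the first inclusion. Let $d\in\mathcal C^2(\R^n)$ be equal to the
signed distance near $\partial\Omega$, with $\bar\Omega=\{d\le0\}$. Both
$p=m\cdot\nabla d$ and $\tau=m-p\nabla d$ are Lipschitz. Let $x(r)$ and $y(r)$
be the trajectories of $m$ and of $\tau$ from the same point of $N$. The field
$\tau$ is tangent to $\partial\Omega$ and $\tau\cdot\bn\le0$ on $\Gamma$. By
Nagumo's theorem $y(r)\in N$ for $r\ge0$, and so $p(y(r))\ge0$.

Fix $s\le1$, and put $h(r)=d(x(r))$ and $A=\max_{[0,s]}|h|$. Then $h(0)=0$,
$h'=p(x)$ and $x'=\tau(x)+h'\nabla d(x)$. Integrating the last term by parts
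gives
\[
\Big|x(r)-y(r)-\int_0^r\big(\tau(x)-\tau(y)\big)\Big|\le CA\qquad(0\le r\le s).
\]
By Gronwall's lemma $|x-y|\le C'A$ on $[0,s]$. Hence
$h'\ge p(x)-p(y)\ge-C''A$ on $[0,s]$, with constants independent of $s$ and of
the starting point. Choose $s_0\le1$ with $C''s_0<1$, and let $s\le s_0$.

If $A=0$, then $x(s)=y(s)\in N$. If $A>0$, then $h$ drops by less than $A$ on
any subinterval of $[0,s]$. It therefore cannot reach $-A$, so it reaches $A$
and stays positive afterwards. Thus $x(s)\notin\bar\Omega$.
\end{proof}

Equation \eqref{ell} below is the weak form of $\Delta u=f$ in $\Omega$,
$\partial_\nu u=-(m\cdot\nu)g$ on $\partial\Omega_N$.

\begin{proposition}\label{rellich}
Assume \eqref{sign} and \eqref{interface}. If $u\in V$, $f\in L^2(\Omega)$ and
$g\in B$ satisfy
\begin{equation}\label{ell}
(f,v)+(\nabla u,\nabla v)+\langle g,v\rangle=0\qquad\text{for all }v\in V,
\end{equation}
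then
\[
2(f,m\cdot\nabla u)\le b\|\nabla u\|^2+4R^2\|g\|_B^2 .
\]
\end{proposition}

\begin{proof}
Extend $u$ and $\nabla u$ by zero outside $\bar\Omega$, and set
\[
u_s=u\circ\phi_{-s},\qquad
I_s=\int_{\Omega\setminus\phi_{-s}(\Omega)}|\nabla u|^2\,dx .
\]
Thus $I_s$ is the part of the Dirichlet integral that the flow carries out of
$\Omega$. We claim that for small $s>0$ and every $u\in V$, whether or not it
solves \eqref{ell}, we have $u_s\in V$ and
\begin{align}
u_s-u&=-\int_0^s(m\cdot\nabla u)\circ\phi_{-r}\,dr\quad\text{in }L^2(\Omega),
\label{a}\\
\|\nabla u_s\|^2&\le(1+bs+o(s))\big(\|\nabla u\|^2-I_s\big),\label{b}\\
\|u_s-u\|_B^2&\le2R^2sI_s,\label{c}
\end{align}
where the range of $s$ and the term $o(s)$ do not depend on $u$.

By density it suffices to prove the claim when $u\in\mathcal C^1(\bar\Omega)$
vanishes near $D$. Its extension is then $\mathcal C^1$ on $\R^n\setminus N$,
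with bounded gradient. By the first inclusion of Lemma~\ref{flow}, backward
trajectories from $\bar\Omega\setminus N$ avoid $N$ up to time $s_0$. Hence
$u_s$ is $\mathcal C^1$ on $\bar\Omega\setminus N$, with bounded gradient, and
\eqref{a} holds. By the second inclusion $u_s=0$ on $D$, so $u_s\in V$. A change
of variables gives
\[
\|\nabla u_s\|^2=\int_{\Omega\cap\phi_{-s}(\Omega)}
|(\nabla\phi_s)^{-\top}\nabla u|^2\det\nabla\phi_s\,dx ,
\]
and \eqref{b} follows because $\nabla\phi_s=\mathrm{Id}+s\nabla m+o(s)$
uniformly.

For \eqref{c}, let $x\in N_+:=\{m\cdot\nu>0\}\subset N$. Its backward trajectory
enters $\Omega$ immediately, so $\phi_{-r}(x)\notin N$ for $0<r\le s$.
Consequently $u_s$ is continuous at $x$, formula \eqref{a} holds at $x$, and the
map $(r,x)\mapsto\phi_{-r}(x)$ is injective on $(0,s)\times N_+$. The image of
this map misses $\phi_{-s}(\Omega)$, since $\phi_{s-r}(x)\notin\Omega$. As
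$\partial_r\phi_{-r}(x)=-\nabla\phi_{-r}(x)\,m(x)$, its Jacobian is
$(m\cdot\nu)\det\nabla\phi_{-r}$, which is at least $\frac12m\cdot\nu$ for small
$s$. The Cauchy--Schwarz inequality now gives
\[
\|u_s-u\|_B^2\le R^2s\int_{N_+}\int_0^s|\nabla u(\phi_{-r}(x))|^2\,
(m\cdot\nu)(x)\,dr\,d\sigma\le2R^2sI_s .
\]
This proves the claim.

Now take $v=u_s-u$ in \eqref{ell}. We have
$2(\nabla u,\nabla v)\le\|\nabla u_s\|^2-\|\nabla u\|^2$, so \eqref{b} and
\eqref{c} give, for small $s$,
\[
2(\nabla u,\nabla v)\le bs\|\nabla u\|^2-\tfrac12I_s+o(s),\qquad
2\langle g,v\rangle\le\tfrac12I_s+4R^2s\|g\|_B^2 .
\]
On adding these, $I_s$ cancels:
\[
-2(f,u_s-u)\le s\big(b\|\nabla u\|^2+4R^2\|g\|_B^2\big)+o(s).
\]
Divide by $s$ and let $s\to0^+$. Composition with $\phi_{-r}$ is strongly
continuous on $L^2(\R^n)$, so \eqref{a} shows that
$(u_s-u)/s\to-m\cdot\nabla u$ in $L^2(\Omega)$.
\end{proof}

\section{Well-posedness}\label{wp}

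From now on \eqref{mu0} is in force. It is used only through the inequality
\begin{equation}\label{young}
\int_0^te^{\omega r}\|\mu*h\|_B^2\,dr\le\mt^2\int_0^te^{\omega r}\|h\|_B^2\,dr
\qquad(0\le\omega\le\alpha).
\end{equation}
This is Young's inequality for the convolution of $e^{\omega r/2}h(r)$ with the
measure $e^{\omega s/2}d\mu(s)$, whose total variation is at most $\mt$.

\subsection{Solutions}

A \emph{solution} of $(S)$ is a function
$u\in\mathcal C(\R^+;V)\cap\mathcal C^1(\R^+;L^2(\Omega))$ with the given
initial values, whose trace lies in $H^1(0,t;B)$ for every $t$, and which
satisfies, with $w=\mu*u'$,
\begin{equation}\label{weak}
\frac{d}{dt}(u',v)+(\nabla u,\nabla v)+\langle\mu_0u'+w,v\rangle=0
\qquad(v\in V)
\end{equation}
in the sense of distributions in time. On the boundary, $u'$ means the
derivative of the trace. We write $E_0=\frac12(\|u'\|^2+\|\nabla u\|^2)$.

The only regularization we need is in time. Let $\rho_\delta$ be a mollifier
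supported in $(0,\delta)$, put $u^\delta(t)=\int\rho_\delta(r)u(t+r)\,dr$, and
define $w^\delta$ likewise. Then $u^\delta\in\mathcal C^\infty(\R^+;V)$, and the
pair $(u^\delta,w^\delta)$ satisfies \eqref{weak} at every time. As
$\delta\to0$, $(u^\delta,(u^\delta)')\to(u,u')$ locally uniformly in
$V\times L^2(\Omega)$, while $(u^\delta)'\to u'$ and $w^\delta\to w$ in
$L^2(0,t;B)$. Testing with $(u^\delta)'$ and passing to the limit gives
\begin{equation}\label{diss}
E_0'=-\langle\mu_0u'+w,u'\rangle .
\end{equation}

In \cite{CN}, solutions are obtained from \cite{PP}. For completeness we include
a standard argument, which also shows that our condition on the trace is no
restriction. It is not used in the decay estimate.

\begin{proposition}
Assume \eqref{mu0}. For $(u_0,u_1)\in V\times L^2(\Omega)$, problem $(S)$ has a
unique solution. It is the only
$u\in\mathcal C(\R^+;V)\cap\mathcal C^1(\R^+;L^2(\Omega))$ with $u(0)=u_0$ that
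satisfies, with $z=u-u_0$, the integrated equation
\begin{equation}\label{int}
(u'(t)-u_1,v)+\int_0^t(\nabla u,\nabla v)\,dr
+\langle\mu_0z(t)+\mu*z(t),v\rangle=0\qquad(v\in V).
\end{equation}
\end{proposition}

\begin{proof}
Every solution satisfies \eqref{int}. By \eqref{diss} and \eqref{young} with
$\omega=0$, it also satisfies
\begin{equation}\label{apriori}
E_0(t)+(\mu_0-\mt)\int_0^t\|u'\|_B^2\,dr\le E_0(0).
\end{equation}
If $u$ and $\tilde u$ are as in the second assertion, then
$\int_0^t(u-\tilde u)$ is a solution with zero data, and it vanishes by
\eqref{apriori}.

For existence, take increasing finite-dimensional subspaces of $V$ that contain
$u_0$ and have dense union. On each of them \eqref{int} is a linear Volterra
equation of the second kind for $u'$, with locally bounded kernel. Its solution
is global and obeys \eqref{apriori}. A weak limit $u$ of these solutions has
bounded $E_0$, has boundary velocity in $L^2(\R^+;B)$, and satisfies
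$u(0)=u_0$ and \eqref{int} for almost every $t$. As $\delta,\eta\to0$, the
energy $E_0$ of $u^\delta-u^\eta$ tends to $0$ in $L^1(0,t)$. So does its
derivative, by \eqref{diss}. The convergence is therefore uniform, which gives
the required continuity of $(u,u')$.
\end{proof}

\subsection{The energy}

The energy of \cite{CN} is
\begin{align*}
E(t)=E_0(t)&+\frac12\int_{[0,t]}\int_0^s\|u'(t-r)\|_B^2\,dr\,d\lambda(s)\\
&+\frac12\int_{(t,\infty)}\int_0^s\|u'(s-r)\|_B^2\,dr\,d\lambda(s).
\end{align*}
We allow $\lambda$ to be any positive Borel measure on $\R^+$ such that
\begin{equation}\label{tail}
\Lambda(s):=\lambda([s,\infty))\le\mu_0e^{-\alpha s}\qquad(s\ge0).
\end{equation}
This includes the choice made in \cite{CN}, where $\lambda$ is required to
satisfy $\Lambda(0)<\mu_0$ and $\alpha\Lambda(s)\,ds\le d\lambda(s)$. Indeed,
the latter condition reads $\Lambda'\le-\alpha\Lambda$ in the sense of
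distributions, so $e^{\alpha s}\Lambda(s)$ is nonincreasing.

\section{Linear stabilization}\label{stab}

\begin{theorem}\label{main}
Assume \eqref{m}--\eqref{mu0}, and let $\lambda$ satisfy \eqref{tail}. There are
constants $K,\omega,T>0$ such that, for all $(u_0,u_1)\in V\times L^2(\Omega)$,
the solution of $(S)$ satisfies $E(t)\le Ke^{-\omega t}E_0(0)$ for $t\ge0$, and
\[
E(t)\le E(0)\exp\Big(1-\frac tT\Big)\qquad\text{for }t\ge T .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a differential inequality.} By \eqref{m} there are $a\in\R$ and
$c>0$ with $b=a-c$ and $\inf_{\bar\Omega}\dv m=a+c$. Set
\[
P=(u',2m\cdot\nabla u+au).
\]
In this step $(u,w)$ is any pair satisfying \eqref{weak} that is smooth in time
with values in $V\times B$, and $g=\mu_0u'+w$. Proposition~\ref{rellich} with
$f=u''$, equation \eqref{weak} with $v=u$, and the divergence theorem give
respectively
\begin{align*}
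2(u'',m\cdot\nabla u)&\le(a-c)\|\nabla u\|^2+4R^2\|g\|_B^2,\\
a(u'',u)&=-a\|\nabla u\|^2-a\langle g,u\rangle,\\
(u',2m\cdot\nabla u'+au')&\le\|u'\|_B^2-c\|u'\|^2 .
\end{align*}
The left-hand sides add up to $P'$, and
$|a\langle g,u\rangle|\le cE_0+C\|g\|_B^2$. Hence, for a constant $C_0$
depending only on the geometry and on $\mu_0$,
\[
|P|\le C_0E_0,\qquad P'\le-cE_0+C_0\big(\|u'\|_B^2+\|w\|_B^2\big).
\]
Moreover $E_0'\le-\frac{\mu_0}2\|u'\|_B^2+\frac1{2\mu_0}\|w\|_B^2$ by
\eqref{diss}. Since $\mt<\mu_0$, we can fix $\varepsilon>0$ so small that
$\varepsilon C_0\le\frac12$ and that the numbers
\[
k_1=\frac{\mu_0}2-\varepsilon C_0,\qquad k_2=\frac1{2\mu_0}+\varepsilon C_0
\]
satisfy $\kappa:=k_1-k_2\mt^2>0$. Put $L=E_0+\varepsilon P$ and
$\omega=\min(\alpha,\varepsilon c/2)$. Then $\frac12E_0\le L\le2E_0$ and
\[
L'+\omega L\le-k_1\|u'\|_B^2+k_2\|w\|_B^2 .
\]
Multiplying by $e^{\omega t}$ and integrating, we obtain
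\begin{equation}\label{L}
e^{\omega t}L(t)+k_1\int_0^te^{\omega r}\|u'\|_B^2\,dr
\le L(0)+k_2\int_0^te^{\omega r}\|w\|_B^2\,dr .
\end{equation}

\emph{Step 2: the memory.} Let now $u$ be the solution of $(S)$ and $w=\mu*u'$.
Inequality \eqref{L} holds for $(u^\delta,w^\delta)$, hence in the limit for
$(u,w)$. With \eqref{young} it gives
\begin{equation}\label{key}
\frac12e^{\omega t}E_0(t)+\kappa\int_0^te^{\omega r}\|u'\|_B^2\,dr\le2E_0(0)
\qquad(t\ge0).
\end{equation}
In the definition of $E(t)$, the inner integrals are those of $\|u'\|_B^2$ over
$[t-s,t]$ if $s\le t$, and over $[0,s]$ if $s>t$. Both intervals lie in
$\{r\ge0:s\ge t-r\}$. By \eqref{tail},
$\lambda(\{s\ge0:s\ge t-r\})\le\mu_0e^{-\omega(t-r)}$, whatever the sign of
$t-r$. So Fubini's theorem and \eqref{key} yield
\[
E(t)\le E_0(t)+\frac{\mu_0}2e^{-\omega t}\int_0^\infty e^{\omega r}\|u'\|_B^2\,dr
\le Ke^{-\omega t}E_0(0),\qquad K=4+\frac{\mu_0}{\kappa}.
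\]
Finally, let $T=\omega^{-1}\log K$. As $K>e$, we have
$Ke^{-\omega t}=K^{1-t/T}\le e^{1-t/T}$ for $t\ge T$. The second estimate
follows, since $E_0(0)\le E(0)$.
\end{proof}

\section{Examples}\label{ex}

\begin{example}
As observed in \cite{CN}, dominated convergence gives \eqref{mu0} for small
$\alpha$ when $|\mu|(\R^+)<\mu_0$ and $|\mu|$ has some finite exponential
moment. Under \eqref{m}--\eqref{interface}, Theorem~\ref{main} thus applies to a
point delay of weight $\mu_1$ with $|\mu_1|<\mu_0$. It also applies to
$d\mu=k(s)\,ds$ if $\|k\|_{L^1}<\mu_0$ and $e^{\beta s}k\in L^1(\R^+)$ for some
$\beta>0$.
\end{example}

\begin{example}
Let $\Omega$ be the unit ball and $m(x)=x-x_0$ with $|x_0|>1$. Take
$\partial\Omega_N=\{x\in\partial\Omega:x\cdot x_0<1\}$. Then \eqref{m} and
\eqref{sign} hold. The interface $\Gamma$ is not empty, and $\bn=-m/|m|$ on it,
so the second alternative of \eqref{interface} is satisfied.
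\end{example}

\begin{thebibliography}{99}

\bibitem{ACS} M. Aassila, M. M. Cavalcanti, J. A. Soriano, Asymptotic stability
and energy decay rates for solutions of the wave equation with memory in a
star-shaped domain, \emph{SIAM J. Control Optim.} 38 (2000), 1581--1602.

\bibitem{BLM} R. Bey, J.-P. Loh\'eac, M. Moussaoui, Singularities of the
solution of a mixed problem for a general second order elliptic equation and
boundary stabilization of the wave equation, \emph{J. Math. Pures Appl.} 78
(1999), 1043--1067.

\bibitem{Br} H. Brezis, On a characterization of flow-invariant sets,
\emph{Comm. Pure Appl. Math.} 23 (1970), 261--263.

\bibitem{CL} P. Cornilleau, J.-P. Loh\'eac, Boundary stabilization and control
of wave equations by means of a general multiplier method, arXiv:0903.3843.

\bibitem{CLO} P. Cornilleau, J.-P. Loh\'eac, A. Osses, Nonlinear Neumann
boundary stabilization of the wave equation using rotated multipliers,
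arXiv:0710.1959.

\bibitem{CN} P. Cornilleau, S. Nicaise, Energy decay for solutions of the wave
equation with general memory boundary conditions, arXiv:0902.1823.

\bibitem{DV} C. A. Desoer, M. Vidyasagar, \emph{Feedback Systems: Input--Output
Properties}, Academic Press, 1975.

\bibitem{Gr} P. Grisvard, Contr\^olabilit\'e exacte des solutions de
l'\'equation des ondes en pr\'esence de singularit\'es, \emph{J. Math. Pures
Appl.} 68 (1989), 215--259.

\bibitem{KZ} V. Komornik, E. Zuazua, A direct method for the boundary
stabilization of the wave equation, \emph{J. Math. Pures Appl.} 69 (1990),
33--54.

\bibitem{NP} S. Nicaise, C. Pignotti, Stability and instability results of the
wave equation with a delay term in the boundary or internal feedbacks,
\emph{SIAM J. Control Optim.} 45 (2006), 1561--1585.

\bibitem{NP2} S. Nicaise, C. Pignotti, Stabilization of the wave equation with
boundary or internal distributed delay, \emph{Differential Integral Equations}
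21 (2008), 935--958.

\bibitem{PP} G. Propst, J. Pr\"uss, On wave equations with boundary dissipation
of memory type, \emph{J. Integral Equations Appl.} 8 (1996), 99--123.

\bibitem{Sa} G. Savar\'e, Regularity and perturbation results for mixed second
order elliptic problems, \emph{Comm. Partial Differential Equations} 22 (1997),
869--899.

\bibitem{YGSZ} D.-H. Yang, M. Gu, G. Shokor, Y. Zhou, Approximation and boundary
stabilization of wave equations with interior point degeneracy,
arXiv:2612.24308.

\end{thebibliography}

\end{document}
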